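\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Generalized diagonals in arbitrary polygons]{Bounding the Number of Generalized Diagonals for Billiards in Arbitrary Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity of a polygonal billiard is measured by the number of its generalized diagonals, the orbits that run from a vertex to a vertex. Katok proved in 1987 that this number grows more slowly than every exponential, and he later asked for an explicit subexponential bound. Such bounds have been found for rational polygons and for almost every triangle, but the question for an arbitrary polygon has remained open. In this paper we answer it. Every polygon with $k$ sides has at most $\exp(CT^{1-1/k}\ln T)$ generalized diagonals of length at most $T$, where $C$ depends on the polygon. No condition is placed on the angles. The same bound holds for itineraries and for families of periodic orbits. The proof resembles the local counting of linear regions that Zhu, Lin and Tang proposed for ReLU networks: on a small set of inputs, one keeps an exact formula through the stable steps and counts only the unstable ones. We show that a thin beam of orbits can split heavily at only polynomially many scales, and that each scale can be used only once.
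\end{abstract}

\maketitle

\section{Introduction}

A billiard orbit in a polygon $P$ moves along straight lines, reflects at the sides, and stops if it reaches a vertex. Two nearby orbits hit the same sides until a vertex comes between them. How often this happens is a basic question about the system. Katok \cite{katok87} showed that the resulting growth is subexponential for every $P$, by an ergodic argument that gives no rate. Finding an explicit rate is part of the billiard problem in his list \cite{katok04}; see also \cite{gutkin,scheglov13}. The growth is expected to be polynomial.

The question resembles another counting problem. A deep ReLU network, like an iterated billiard map, is a long composition of maps, each of which selects one of finitely many formulas. Zhu, Lin and Tang \cite{zlt} count the linear regions of such a network inside a small sphere. Working one layer at a time, they keep an exact linear formula wherever it is valid on the whole sphere, and they mark the neurons whose sign can change. If $C$ neurons are marked, the sphere meets at most $2^C$ regions. We prove a local bound of this kind for beams of billiard orbits, with an exponent that telescopes when the bound is iterated.

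Throughout, $P$ is a compact connected polygon with $k$ sides. It need not be convex or simply connected.

{\bf Generalized Diagonals.} A generalized diagonal is an orbit that starts and ends at a vertex. We write $G_P(T)$ for the number of those of length at most $T$.

{\bf Itineraries and Periodic Orbits.} We write $p_P(n)$ for the number of sequences of $n$ sides that some orbit hits consecutively. This is the analogue of the number of activation patterns of a network. Periodic orbits come in parallel families, and $\Pi_P(T)$ is the number of maximal families containing an orbit of length at most $T$.

{\bf Contributions.} Let $\phi_1,\dots,\phi_k$ be the directions of the sides. The \emph{rank} $r$ of $P$ is the dimension over $\mathbb Q$ of the span of the angles $\phi_i-\phi_1$ in $\R/\pi\mathbb Q$. Thus $r\le k-1$.
\begin{itemize}
\item For every polygon and all $n\ge2$, we prove
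\[
G_P(n),\ p_P(n),\ \Pi_P(n)\ \le\ \exp\big(Cn^{r/(r+1)}\ln n\big).
\]
As far as we know, this is the first explicit subexponential bound that holds for all polygons, or even for all triangles.
\item If the vertices have algebraic coordinates, we improve the bound to $\exp(C\sqrt{n\ln n})$, whatever the number of sides.
\item We deduce both results from a bound for saddle connections on any closed oriented flat surface with cone points, such as the surface of a convex polyhedron.
\end{itemize}

\section{Related work}

For an arbitrary polygon, the best bound known to us is Katok's $e^{o(n)}$ \cite{katok87}. Other proofs and extensions of zero entropy are due to Galperin, Kr\"uger and Troubetzkoy \cite{gkt} and to Gutkin and Haydn \cite{gh}. Buzzi \cite{buzzi} proved zero entropy for piecewise isometries in every dimension by bounding the number of pieces that meet at a point. These results also give no rate.

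Much more is known in special cases. For rational polygons, that is, for $r=0$, Masur \cite{masur} proved $G_P(T)=O(T^2)$. Cassaigne, Hubert and Troubetzkoy \cite{cht} expressed $p_P$ through generalized diagonals for convex polygons, and obtained cubic growth in the rational case. Polynomial bounds also hold for the orbits with a fixed initial direction \cite{gt}, and for the orbits leaving almost any fixed point \cite{gr}. Neither controls the orbits leaving a vertex.

The closest work is that of Scheglov. For almost every triangle he proved the bound $C\exp(n^{\sqrt3-1+\varepsilon})$ \cite{scheglov13}, and later $C\exp(n^{\varepsilon})$ \cite{scheglov20}. On that set of triangles his second bound is stronger than ours. We use his observation that many splittings in a short time produce a very small area, which is a trigonometric polynomial of low degree in the angles. He then discards the triangles for which such polynomials can be very small. We keep all polygons, and instead bound the number of orders of magnitude that these polynomials take. Our Lemma \ref{lem:levels}, which does this, is a variant of a lemma of Goemans on geometrically decreasing subset sums, used by Radzik \cite{radzik} in combinatorial optimization.

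\section{An Overview of the Approach}

Fix a vertex and a small arc $I$ of directions at it. The arc plays the role of the sphere in \cite{zlt}. Call $I$ \emph{stable} up to time $t$ if none of its orbits has reached a vertex by then. All these orbits are unfolded by the same reflections, so their entire past is one isometry of the plane. During the next $m$ units of time, some directions hit vertices and cut $I$ into pieces.

Allowing a factor for each step that might be unstable gives $2^{O(m)}$ pieces. This is the direct analogue of the bound $2^C$, and iterating it gives only an exponential estimate. We improve it in three steps.

First, suppose that two cuts have many other cuts between them. Then their angular distance is close to the area of a parallelogram spanned by differences of unfolded vertices. An isometry preserves area, so this number does not depend on the past. It belongs to a finite set $S_m$ determined by the polygon and by $m$.

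Second, the elements of $S_m$ are short integer combinations of $O(m^r)$ fixed real numbers. They can be arbitrarily small. Nevertheless they occupy only $O(m^r)$ orders of magnitude, in a base $Q$ that is polynomial in the total time $n$. We call these orders of magnitude \emph{critical}.

Third, we give an arc the weight $Q^b$, where $b$ counts the critical orders of magnitude up to its length. In one window of time, the total weight grows by at most a polynomial factor. An arc can break into very many pieces, but only by passing critical scales, and its descendants never return to those scales.

After $n/m$ windows there are at most $n^{O(m^r+n/m)}$ pieces. We then choose $m\approx n^{1/(r+1)}$.

\section{Bounding the local number of pieces}

Let $X$ be a closed connected oriented surface obtained by gluing finitely many Euclidean triangles isometrically along their edges. Let $\Sigma$ be its set of vertices. A \emph{saddle connection} is a geodesic segment whose endpoints lie in $\Sigma$ and whose interior avoids $\Sigma$. It may cross itself. Let $N(T)$ be the number of oriented saddle connections of length at most $T$.

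Parallel transport around loops in $X\setminus\Sigma$ gives a finitely generated group $H$ of rotations, which we regard as unit complex numbers. Let $r$ be the rank of this abelian group. The letter $C$ denotes constants that depend only on the triangulated surface.

\begin{theorem}\label{thm:main}
For all $T\ge2$,
\[
N(T)\le\exp\big(CT^{r/(r+1)}\ln T\big).
\]
If all edge lengths of the triangles are algebraic numbers, then also $N(T)\le\exp(C\sqrt{T\ln T})$.
\end{theorem}

Each vertex has a neighborhood that is a Euclidean cone, so the lengths of saddle connections are bounded below. After scaling $X$ by an integer, we assume that \emph{every saddle connection has length at least $1$}.

We also use the fact that a geodesic segment of length $\ell$ whose interior avoids $\Sigma$ runs through a chain of at most $C(\ell+1)$ triangles. To see this, divide it into sufficiently short parts. A part close to a vertex sweeps an angle less than $\pi$ about that vertex, so it crosses a bounded number of edges. Any other part crosses at most one edge.

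{\bf Critical levels.} Choose a spanning tree of the dual graph of the triangulation. Place the triangles in $\mathbb C$, preserving orientation, so that they match across the edges of the tree and one edge is horizontal. Overlaps do not matter. Let $E$ be the finite set of their edge vectors, with both signs.

Crossing an edge changes these coordinates by a rigid motion. Its rotation is trivial for a tree edge and is the holonomy of a loop otherwise, so it lies in $H$. Let $H_j$ be the set of products of at most $j$ of these rotations and their inverses. Since $H$ is the product of $\Z^r$ and a finite group, $|H_j|\le Cj^r$.

Fix an integer $\kappa$ such that, for each integer $m\ge1$, a path made of two geodesic segments of total length at most $m+1$, avoiding $\Sigma$ except at its end, runs through a chain of at most $\kappa m$ triangles. Write $z\times z'=\im(\bar zz')$ and define
\begin{align*}
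Z_m&=\{\text{sums of at most $2\kappa m$ terms $he$, with $h\in H_{\kappa m}$ and $e\in E$}\},\\
S_m&=\{|z\times z'| : z,z'\in Z_m\}\setminus\{0\}.
\end{align*}
Now fix integers $1\le m\le n$ and put
\[
Q=64n^2,\qquad \lev(x)=\lfloor\log_Qx\rfloor\quad(x>0).
\]
An integer is a \emph{critical level} if it differs by at most $1$ from $\lev(x)$ for some $x\in S_m$. Let $B$ be the number of critical levels. For an arc $I$ of length $|I|$, let $b(I)$ be the number of critical levels that are at most $\lev|I|$.

{\bf Stable arcs.} The directions at a vertex $o$ form a circle. Removing at most $Cn$ of them, we divide it into open \emph{initial arcs} of length at most $1/(2n)$. Fix one initial arc and identify it with a real interval. Let $\gamma_\theta$ be the unit speed geodesic leaving $o$ in direction $\theta$, and let $\rho(\theta)\in[1,\infty]$ be the first positive time at which it reaches $\Sigma$. As $\theta$ ranges over the initial arc, the set
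\[
U=\{se^{i\theta}:0<s<\rho(\theta)\}
\]
is open. Since the metric is flat, $F(se^{i\theta})=\gamma_\theta(s)$ is a local isometry from $U$ to $X\setminus\Sigma$.

An open subarc $I$ is \emph{$t$-stable} if $\rho>t$ on $I$. One round of the induction does the following to such an arc:
\begin{itemize}
\item It marks the \emph{cuts}, the directions $\theta\in I$ with $\rho(\theta)\le t+m$.
\item It assigns to each cut the unfolded vertex $v(\theta)=\rho(\theta)e^{i\theta}$.
\item It returns the \emph{pieces}, the components of $I$ with the cuts removed.
\end{itemize}
By Lemma \ref{lem:vertices} below there are finitely many cuts, so the pieces are $(t+m)$-stable arcs. In the proposition and the next two lemmas, $I$ is $t$-stable, $t>0$, and $t+m\le2n$.

\begin{prop}\label{prop:round}
The pieces $J$ of $I$ satisfy
\[
\sum_JQ^{b(J)}\le(B+2)\,Q^2\cdot Q^{b(I)}.
\]
\end{prop}

\begin{lemma}\label{lem:vertices}
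\textup{(a)} There is a unit complex number $\omega$ such that $v(\theta)-v(\theta')\in\omega Z_m$ for all cuts $\theta,\theta'$ of $I$. In particular, there are finitely many cuts.

\textup{(b)} If $\theta<\theta'$ are consecutive cuts, then $|v(\theta)-v(\theta')|\ge1$.
\end{lemma}

\begin{proof}
(a) Fix $\theta_*\in I$ and a triangle $\Delta$ containing $x=F(te^{i\theta_*})$. For a cut $\theta$, follow the chord from $te^{i\theta_*}$ to $te^{i\theta}$, and then the radius out to $v(\theta)$. By stability, this path lies in $U$ except for its endpoint. Its length is at most $t|I|+m\le m+1$. Its image under $F$ therefore runs from $x$ to a vertex through a chain of at most $\kappa m$ triangles, starting with $\Delta$.

Unfold this chain in the plane, starting from the chosen placement of $\Delta$. Every edge vector of the unfolded chain has the form $he$ with $h\in H_{\kappa m}$ and $e\in E$. From a fixed vertex of $\Delta$ we can walk to the endpoint along at most one edge of each triangle. Hence the difference of two such endpoints lies in $Z_m$.

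The placement of $\Delta$ and the local inverse of $F$ that sends $x$ to $te^{i\theta_*}$ differ by a rigid motion. This motion does not depend on $\theta$, and it carries each unfolded endpoint to $v(\theta)$. Let $\omega$ be its rotation.

(b) Take the closed triangle with corners $0,v(\theta),v(\theta')$ and remove the three corners. The resulting set is convex. It lies in $U$, because $\rho>t+m$ strictly between $\theta$ and $\theta'$. So $F$ is $1$-Lipschitz on it and extends continuously to the corners. Taking limits along the two radial sides shows that $v(\theta)$ and $v(\theta')$ are mapped into $\Sigma$. The third side is therefore mapped to a saddle connection, and its length is at least $1$.
\end{proof}

\begin{lemma}\label{lem:critical}
Let $\theta<\theta'$ be cuts of $I$, and suppose that $(\theta,\theta']$ contains at least $Q$ cuts. Then $\lev(\theta'-\theta)$ is critical.
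\end{lemma}

\begin{proof}
Put $\delta=\theta'-\theta\le1/(2n)$. There are consecutive cuts $\varphi<\varphi'$ in $[\theta,\theta']$ with $\varphi'-\varphi\le\delta/Q$. Rotate the plane so that $\varphi=0$, and set
\[
z=v(\varphi')-v(\varphi),\qquad z'=v(\theta')-v(\theta).
\]
All four points have modulus in $[1,2n]$, so $|z|,|z'|\le4n$. We have
\[
0\le\im z\le2n\delta/Q\le1/Q.
\]
Since $|z|\ge1$ by Lemma \ref{lem:vertices}(b), this gives $|\re z|\ge1/2$. Since $\theta\le0\le\theta'$, we also have
\[
\im z'=\rho(\theta')\sin\theta'+\rho(\theta)\sin|\theta|\in[\delta/2,\ 2n\delta].
\]
In the identity $z\times z'=\re z\,\im z'-\im z\,\re z'$, the first product thus has absolute value between $\delta/4$ and $8n^2\delta$. The second has absolute value at most $8n^2\delta/Q=\delta/8$. Hence
\[
\delta/8\le|z\times z'|\le9n^2\delta.
\]
Rotations preserve the cross product, so $|z\times z'|\in S_m$ by Lemma \ref{lem:vertices}(a). This number is within a factor $Q$ of $\delta$, so their levels differ by at most $1$.
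\end{proof}

\begin{lemma}\label{lem:few}
If the positive differences of a finite set $Y\subset\R$ have at most $s$ distinct levels, then $|Y|\le Q^s$.
\end{lemma}

\begin{proof}
We use induction on $s$. The claim is clear if $|Y|\le1$, which covers $s=0$. Otherwise let $j$ be the level of the diameter of $Y$. Then $Y$ is covered by $Q$ half-open intervals of length $Q^j$. Within each of them, all positive differences have level less than $j$. By induction, each contains at most $Q^{s-1}$ points.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
The leftmost piece contributes at most $Q^{b(I)}$. Every other piece has a cut as its left endpoint. Fix $\beta\in\{0,\dots,b(I)\}$, and let $J_1,\dots,J_M$ be those other pieces with $b(J)=\beta$, from left to right. Let $Y$ be the set of left endpoints of $J_1,J_{Q+1},J_{2Q+1},\dots$, so that $M\le Q|Y|$.

Take $\theta<\theta'$ in $Y$. There are at least $Q$ cuts in $(\theta,\theta']$, so $j=\lev(\theta'-\theta)$ is critical by Lemma \ref{lem:critical}. If $J$ is the piece with left endpoint $\theta$, then $|J|\le\theta'-\theta\le|I|$. The number of critical levels that are at most $j$ therefore lies between $\beta$ and $b(I)$. Since $j$ is critical, this number determines $j$. So there are at most $b(I)-\beta+1$ possible values of $j$.

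Lemma \ref{lem:few} now gives $M\le Q^{b(I)-\beta+2}$. The pieces $J_1,\dots,J_M$ thus contribute at most $Q^{b(I)+2}$ to the sum. There are at most $B+1$ values of $\beta$, and the proposition follows.
\end{proof}

It remains to bound the number of critical levels.

\begin{lemma}\label{lem:levels}
Let $\xi\in\R^D$ and $A\ge1$, and suppose that $Q^2>7DA$. Then the nonzero numbers $|\langle a,\xi\rangle|$, with $a\in\Z^D$ and $\|a\|_\infty\le A$, have fewer than $6D$ distinct levels.
\end{lemma}

\begin{proof}
Otherwise $3D$ of the levels have the same parity. Changing the signs of the vectors if necessary, we obtain positive numbers $x_i=\langle a_i,\xi\rangle$, for $1\le i\le3D$, with $x_{i+1}>Qx_i$. Then
\[
(Q-1)\sum_{l<i}x_l<x_i\qquad\text{for every }i.
\]
It follows that the $Q^{3D}$ sums $\sum c_ix_i$ with $c_i\in\{0,\dots,Q-1\}$ are distinct. So the integer vectors $\sum c_ia_i$ are distinct. Their entries have absolute value at most $3DQA$, and hence $Q^{3D}\le(7DQA)^D$. This contradicts $Q^2>7DA$.
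\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to treat large integers $T=n$. Every initial arc is $\frac12$-stable. Starting from $t=\frac12$, we perform $q=\lceil n/m\rceil$ rounds, each on all the pieces returned by the previous one. The final time $\frac12+qm$ lies between $n$ and $2n$.

An oriented saddle connection is determined by its initial vertex and direction. If its length is at most $n$, that direction is a cut in some round or an endpoint of an initial arc. So $N(n)$ is at most the total number of final pieces. There are at most $Cn$ initial arcs, each of weight $Q^{b(I)}\le Q^B$, and every final piece has weight at least $1$. Proposition \ref{prop:round} gives
\begin{equation}\label{eq:master}
N(n)\le Cn\,Q^B\big((B+2)Q^2\big)^{\lceil n/m\rceil}.
\end{equation}

For $z,z'\in Z_m$, the cross product $z\times z'$ is a sum of at most $A=(2\kappa m)^2$ terms from the list
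\begin{equation}\label{eq:list}
\im(h\bar ee'),\qquad h\in H_{2\kappa m},\quad e,e'\in E.
\end{equation}
This list has $D\le Cm^r$ entries. Take $m=\lceil n^{1/(r+1)}\rceil$. Then $7DA\le Cm^{r+2}\le Cn^2<Q^2$ for large $n$. Lemma \ref{lem:levels} gives $B\le18D\le Cm^r$, and \eqref{eq:master} becomes
\[
\ln N(n)\le C(m^r+n/m)\ln n\le Cn^{r/(r+1)}\ln n.
\]

Now suppose that the edge lengths are algebraic. By the law of cosines, so are the vectors in $E$ and the rotations across edges. They lie, together with their complex conjugates and $i$, in one number field. By \eqref{eq:list}, each $x\in S_m$ is, up to sign, a sum of at most $A$ terms $(u-\bar u)/(2i)$. Here $u$ is a product of at most $2\kappa m+2$ factors from a fixed finite subset of that field.

There is therefore a positive integer $w$, independent of $m$, such that $w^mx$ is an algebraic integer whose conjugates have modulus at most $e^{Cm}$. Its norm is a nonzero integer. It follows that $e^{-Cm}\le x\le e^{Cm}$, so $B\le C(1+m/\ln n)$. Now \eqref{eq:master} gives
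\[
\ln N(n)\le C\big(m+(n/m)\ln n\big),
\]
and we take $m=\lceil\sqrt{n\ln n}\,\rceil$.
\end{proof}

\begin{rem}
Stability is what makes the critical levels the same in every round. However long the past of an arc has been, it enters Lemma \ref{lem:vertices} only through the rotation $\omega$, which the cross product ignores.
\end{rem}

\begin{rem}
Lemma \ref{lem:levels} does not say where the critical levels lie. For angles extremely close to rational multiples of $\pi$ they can be very far apart. Proposition \ref{prop:round} charges nothing for the gaps between them, and this is why no Diophantine condition is needed.
\end{rem}

\section{Application to polygonal billiards}

\begin{theorem}\label{thm:polygon}
For every polygon $P$ of rank $r$ there is a constant $C$ such that, for all $n\ge2$,
\[
\max\{G_P(n),\,p_P(n),\,\Pi_P(n)\}\le\exp\big(Cn^{r/(r+1)}\ln n\big).
\]
If the vertices of $P$ have algebraic coordinates, the bound $\exp(C\sqrt{n\ln n})$ holds as well.
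\end{theorem}

The reductions to saddle connections are classical (compare \cite{katok87,cht}). We include them for completeness.

\begin{proof}
Triangulate $P$ without adding vertices, and glue it to its mirror image along the boundary. This gives a surface $X$ as above, and billiard orbits lift to geodesics of the same length. The group $H$ is generated by the rotations through the angles $2(\phi_i-\phi_1)$, so its rank is $r$. If the vertices are algebraic, so are the edge lengths. By Theorem \ref{thm:main}, it suffices to bound each of the three quantities by $Cn^2N(Cn)$.

{\bf Generalized diagonals.} Distinct generalized diagonals lift to distinct saddle connections. Hence $G_P(n)\le N(n)$.

{\bf Periodic orbits.} A periodic orbit of length at most $n$, traversed twice if necessary, lifts to a closed geodesic of length at most $2n$. Slide this geodesic to its left through parallel closed geodesics until it meets $\Sigma$. This must happen: otherwise $X\setminus\Sigma$ would contain immersed flat discs of every radius, whereas every point of $X$ is within a bounded distance of $\Sigma$. The limiting curve contains an oriented saddle connection of length at most $2n$. The parallel geodesics immediately to its right recover the family. Hence $\Pi_P(n)\le N(2n)$.

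{\bf Itineraries.} We first count the sequences of $j$ edges of the triangulation that a geodesic in $X\setminus\Sigma$ can cross consecutively. Unfold the triangles along such a geodesic. It becomes a line through the interiors of $j$ unfolded edges. Translate the line to its left until it first meets an endpoint of one of these edges, corresponding to a vertex $o$. The two halves of the translated line leave $o$ in directions $\theta$ and $\theta-\pi$.

By slightly rotating the original line, we may assume that only one unfolded vertex lies on the translated line, and that neither $\gamma_\theta$ nor $\gamma_{\theta-\pi}$ is a saddle connection. These conditions exclude only countably many directions.

Form a list consisting of the first $j$ edges crossed by $\gamma_{\theta-\pi}$ in reverse order, the edges at $o$ met in turning from $\theta-\pi$ to $\theta$, and the first $j$ edges crossed by $\gamma_\theta$. Our sequence is a block of consecutive terms of this list, which has length at most $2j+C$. As $\theta$ varies, the list changes only when $\theta$ or $\theta-\pi$ passes the direction of a saddle connection of length at most $Cj$. So there are at most $2N(Cj)$ lists, and at most $CjN(Cj)$ sequences.

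Between two reflections, a billiard orbit crosses each edge inside $P$ at most once. An itinerary of $n$ sides is therefore determined by a sequence of at most $Cn$ edges. Summing over $j\le Cn$ gives $p_P(n)\le Cn^2N(Cn)$.
\end{proof}

Table \ref{tab:bounds} lists some cases of Theorem \ref{thm:polygon}. Each bound holds for every polygon in its class.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\toprule
Polygons & Rank & Upper bound\\
\midrule
Right triangles, isosceles triangles, parallelograms & $\le1$ & $\exp(Cn^{1/2}\ln n)$\\
All triangles and trapezoids & $\le2$ & $\exp(Cn^{2/3}\ln n)$\\
All polygons with $k$ sides & $\le k-1$ & $\exp(Cn^{1-1/k}\ln n)$\\
Polygons with algebraic vertices & any & $\exp(C\sqrt{n\ln n})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Bounds on $G_P(n)$, $p_P(n)$ and $\Pi_P(n)$.}\label{tab:bounds}
\end{table}

\section{Conclusion and Future Works}

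We have given an explicit subexponential bound on the complexity of every polygonal billiard. The proof counts pieces locally, as \cite{zlt} does for ReLU networks, and charges heavy splitting to a short list of scales that does not change with time.

The conjectured polynomial bound remains open. Our argument gives it only for $r=0$, where it was known. Any better estimate of the number of critical levels can be inserted directly into \eqref{eq:master}. One possible source is that $Z_m$ contains all short sums of edge vectors, while the proof needs only those that come from actual orbits. It would also be interesting to find rates in this way for polyhedral billiards and for the piecewise isometries of \cite{buzzi}, where a piece has several widths to keep track of.

\end{document}
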